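\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{mathtools,amssymb,bm,booktabs}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the dynamic program for finite coupled subsystems with control sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahajan (2011) found the structure of optimal controllers, and a dynamic program, for a team of control stations that observe each other's past actions. The subsystems have finite alphabets and independent noise, start independently given a shared state, and affect each other's dynamics only through that state and the actions. His proof combines a person-by-person reduction, the common-information theorem, and a factorization of beliefs. We give a direct proof by backward induction. The induction hypothesis allows each station arbitrary private side information about its own subsystem. The induction step then needs two elementary facts: a separately affine function of probability vectors is minimized at point masses, and conditioning on a product event preserves independence. The proof covers full and partial observation, with a finite or a discounted infinite horizon, and invokes no result from Markov decision theory or team theory. We also shorten the solution of the symmetric two-user multiaccess broadcast example.
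\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider several subsystems, each run by its own control station, with a common cost. A station observes its local state, exactly or through noise, together with a shared state and all past actions. Its data grow with time, and its actions signal part of these data to the other stations. Suppose that alphabets are finite and that the subsystems are independent except for the effect of the actions and the shared state. Mahajan~\cite{M} showed that a station then needs only three things: its current local state (or its belief about that state), the shared state, and one public belief per subsystem. He also gave a dynamic program for an optimal strategy.

One would like to prove this by Bellman's argument: apply the first actions, condition on what has become public, and recognize a shorter problem of the same kind. The obstacle is that the shorter problem is not of the same kind, because each station also remembers its previous private observation. We remove the obstacle by allowing private side information from the outset. The enlarged class of problems is closed under Bellman's step, and the side information can be eliminated by minimizing a finite sum.

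\subsection{Literature Overview}

The proof in~\cite{M} begins by showing that, under every strategy, the local state trajectories are conditionally independent given the common history. It deduces that each station faces a Markov decision process when the other strategies are fixed, and cycles through the stations to discard past local states. It then applies the theorem of Nayyar, Mahajan and Teneketzis~\cite{NMT}, which rests on an equivalent partially observed Markov decision process for a coordinator. Finally, it factorizes the coordinator's belief. Partial observation requires further independence and Markov lemmas. Sudhakara \emph{et al.}~\cite{SKJN} follow the same route for a variant with costly communication. The two reductions have antecedents in real-time coding~\cite{W,WV}.

General conditions for compressing private information were later given by Tavafoghi, Ouyang and Teneketzis~\cite{TOT} and by Tang, Subramanian and Teneketzis~\cite{TST}. These results have a much wider scope than ours. To use them, one needs both the general theorem and a verification of its conditional independence hypotheses for whole classes of strategies.

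The closest idea to ours is that of Gensbittel and Renault~\cite[Proposition~5.10]{GR}. In a zero-sum game with independent private Markov chains, they let a player forget his past states and draw a virtual past from its conditional law. An induction over histories shows that the resulting randomized strategy has the same payoff. They also use a recursive formula on product beliefs. The view of discarded data as a private randomization device appears again in~\cite{TST}.

Our remaining ingredients are classical. Removing irrelevant data by a selection goes back to Blackwell~\cite{B64}, and it is well known that randomization does not help a team (see, e.g.,~\cite{YS}). That public messages preserve the independence of private inputs is the rectangle property of communication protocols~\cite{KN}. Describing a signal by the law of its posterior comes from the comparison of experiments~\cite{B53}.

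\subsection{Contributions of the paper}

The theorems below are those of~\cite{M}; the contribution is the proof. The arguments of~\cite{M,SKJN} first reduce private information over the whole horizon and then solve the reduced control problem. Proposition~\ref{prop:lower} instead compares an arbitrary strategy directly with the final dynamic program. It removes side information only at the initial time, where independence is a hypothesis, and it treats the whole future as one cost function. We therefore never compute the beliefs generated by an arbitrary strategy, and we need no best-response process, coordinator, or equivalent randomized strategy. The only outside theorem used is the contraction mapping principle, for the infinite horizon.

Section~\ref{sec:model} states the model. Sections~\ref{sec:full} and~\ref{sec:partial} prove Theorems~1 and~2 of~\cite{M} and their partial observation versions. Section~\ref{sec:infinite} proves Theorem~3 of~\cite{M}. Section~\ref{sec:MAB} treats the example of~\cite{M} and is not needed for the main results.

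\subsection{Notation}

We keep the notation of~\cite{M}. Superscripts index subsystems, subscripts index time, $X_{s:t}=(X_s,\dots,X_t)$, and $\mathbf X=(X^1,\dots,X^n)$. The set of probability vectors on $\mathcal X$ is $\Delta(\mathcal X)$. We condition only on events of positive probability; beliefs on null events may be defined arbitrarily.

\section{Coupled subsystems with control sharing}\label{sec:model}

\subsubsection*{System components and dynamics}

There are $n$ subsystems. At time $t$ the shared state is $Z_t\in\mathcal Z$, subsystem~$i$ has local state $X^i_t\in\mathcal X^i$, and station~$i$ takes action $U^i_t\in\mathcal U^i$. The dynamics are
\begin{equation}\label{eq:dyn}
 Z_{t+1}=f^0_t(Z_t,\mathbf U_t,W^0_t),\qquad
 X^i_{t+1}=f^i_t(Z_t,X^i_t,\mathbf U_t,W^i_t).
\end{equation}
Given $Z_1$, the states $X^1_1,\dots,X^n_1$ are independent. We write
$P^i_t(x'\mid x,z,\mathbf u)=\PR(f^i_t(z,x,\mathbf u,W^i_t)=x')$.

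\subsubsection*{Observation models}

Every station knows $C_t=(Z_{1:t},\mathbf U_{1:t-1})$. In the \emph{full observation model}, the control laws have the form
\[ U^i_t=g^i_t(X^i_{1:t},C_t). \]
In the \emph{partial observation model}, they have the form
\[ U^i_t=g^i_t(Y^i_{1:t},C_t),\qquad Y^i_t=\ell^i_t(X^i_t,\tilde W^i_t). \]
The noise variables $W^i_t$ ($0\le i\le n$) and $\tilde W^i_t$ ($1\le i\le n$), $t\ge1$, are mutually independent and independent of $(Z_1,\mathbf X_1)$. As in the proofs of~\cite{M}, all alphabets are finite.

\subsubsection*{Cost and performance}

A strategy $\mathbf g$ is a collection of control laws, one for each station and time.

\begin{problem}\label{prob:finite}
For a horizon $T$ and real cost functions $c_t$, minimize
\[ J(\mathbf g)=\EXP\Big[\sum_{t=1}^T c_t(Z_t,\mathbf X_t,\mathbf U_t)\Big] \]
over all strategies.
\end{problem}

States and observations at time $T+1$ do not affect the cost. We let them be generated as above, so that the last stage needs no separate treatment.

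\section{Main result for the full observation model}\label{sec:full}

We first examine one stage of the system, which defines the dynamic program. We then show that no strategy does better than its value, and that its minimizers attain that value.

\subsection*{Step 1: One stage of the system}

A \emph{prescription} is a tuple $\mathbf d$ of maps $d^i\colon\mathcal X^i\to\mathcal U^i$. Fix $t$, $z$, $\mathbf d$, and $\theta^i\in\Delta(\mathcal X^i)$, $i=1,\dots,n$. Run~\eqref{eq:dyn} for one stage, with fresh noise, from
\begin{equation}\label{eq:stage}
 Z_t=z,\qquad \mathbf X_t\sim\theta^1\otimes\dots\otimes\theta^n,\qquad U^i_t=d^i(X^i_t).
\end{equation}

\begin{lemma}\label{lem:stage}
Under~\eqref{eq:stage}, and given $\{Z_{t+1}=z',\mathbf U_t=\mathbf u\}$, the pairs $(X^i_t,X^i_{t+1})$, $i=1,\dots,n$, are independent, and $X^i_{t+1}$ has law
\begin{equation}\label{eq:F}
 F^i_t(\bm\theta,z,\mathbf u,\mathbf d)\coloneqq
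 \frac{\sum_{x:\,d^i(x)=u^i}\theta^i(x)\,P^i_t(\cdot\mid x,z,\mathbf u)}
      {\sum_{x:\,d^i(x)=u^i}\theta^i(x)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The conditioning event equals
\[ \{f^0_t(z,\mathbf u,W^0_t)=z'\}\cap\bigcap_{i=1}^n\{d^i(X^i_t)=u^i\}. \]
It places one condition on each of the independent blocks $W^0_t$, $(X^1_t,W^1_t),\dots,(X^n_t,W^n_t)$. Hence the blocks remain independent, each conditioned on its own event. On this event $X^i_{t+1}=f^i_t(z,X^i_t,\mathbf u,W^i_t)$, which is a function of block~$i$ and has law~\eqref{eq:F}.
\end{IEEEproof}

Let $F_t=(F^1_t,\dots,F^n_t)$. For a real function $V$ of $(z,\bm\theta)$, put
\begin{equation}\label{eq:Q}
 Q_t[V](z,\bm\theta,\mathbf d)=
 \EXP\big[c_t(z,\mathbf X_t,\mathbf U_t)+V\big(Z_{t+1},F_t(\bm\theta,z,\mathbf U_t,\mathbf d)\big)\big],
\end{equation}
where the expectation is under~\eqref{eq:stage}. The dynamic program is
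\begin{equation}\label{eq:DP}
 V_{T+1}=0,\qquad
 V_t(z,\bm\theta)=\min_{\mathbf d}Q_t[V_{t+1}](z,\bm\theta,\mathbf d),\quad t=T,\dots,1.
\end{equation}
Each minimum is over a finite set.

\subsection*{Step 2: A lower bound that allows side information}

\begin{definition}\label{def:start}
A \emph{start} at time $t$ consists of a fixed shared state $Z_t=z$ and $n$ independent finite-valued pairs $(X^i_t,H^i)$, which are jointly independent of the noise still to come. Within a pair, the \emph{side information} $H^i$ may depend on $X^i_t$ in any way. The \emph{type} of the start is $(z,\bm\theta)$, where $\theta^i$ is the law of $X^i_t$. A strategy from this start has the form
\[ U^i_s=g^i_s(H^i,X^i_{t:s},Z_{t:s},\mathbf U_{t:s-1}),\qquad s=t,\dots,T, \]
and its cost is $\EXP\big[\sum_{s=t}^Tc_s(Z_s,\mathbf X_s,\mathbf U_s)\big]$.
\end{definition}

\begin{proposition}\label{prop:lower}
Every strategy from a start of type $(z,\bm\theta)$ at time $t$ costs at least $V_t(z,\bm\theta)$.
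\end{proposition}

\begin{IEEEproof}
For $t=T+1$ both quantities are zero. Assume the claim for $t+1$, and fix a start at time $t$ and a strategy.

\emph{Remove the side information.} Let $L(\mathbf x,\mathbf h)$ be the cost of running the given control laws from the deterministic values $\mathbf X_t=\mathbf x$, $\mathbf H=\mathbf h$. Let $\kappa^i(\cdot\mid x)$ be the law of $H^i$ given $X^i_t=x$. The cost of the strategy is
\begin{equation}\label{eq:affine}
 \sum_{\mathbf x,\mathbf h}L(\mathbf x,\mathbf h)\prod_{i=1}^n\theta^i(x^i)\,\kappa^i(h^i\mid x^i).
\end{equation}
The function $L$ does not depend on the $\kappa^i$. So~\eqref{eq:affine} is affine in each of the finitely many probability vectors $\kappa^i(\cdot\mid x)$ when the others are held fixed. We may therefore replace these vectors, one at a time, by point masses without increasing the cost. The type is unchanged, and now $H^i=r^i(X^i_t)$ for some maps $r^i$. Substitute this into all the control laws. They no longer use $H^i$, and the first actions are $U^i_t=d^i(X^i_t)$ for some prescription $\mathbf d$.

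\emph{Advance one stage.} Condition on $\{Z_{t+1}=z',\mathbf U_t=\mathbf u\}$; this does not affect later noise. By Lemma~\ref{lem:stage}, we obtain a start at time $t+1$ of type $(z',F_t(\bm\theta,z,\mathbf u,\mathbf d))$, in which the side information of station~$i$ is its old state $X^i_t$. The remaining control laws, with the constants $z$ and $\mathbf u$ inserted, form a strategy from that start. By the induction hypothesis they cost at least $V_{t+1}(z',F_t(\bm\theta,z,\mathbf u,\mathbf d))$. Average over $(z',\mathbf u)$ and add the expected cost at time $t$. The total is at least $Q_t[V_{t+1}](z,\bm\theta,\mathbf d)\ge V_t(z,\bm\theta)$.
\end{IEEEproof}

Replacing $\kappa^i$ may change what station~$i$ signals to the others. This needs no separate argument, because $L$ already includes all their later reactions.

\subsection*{Step 3: Attaining the bound}

Let $\Theta^i_t=\PR(X^i_t=\cdot\mid C_t)$. This belief depends only on the control laws before time~$t$. Hence any maps $\Psi_t$ from types to prescriptions define a strategy, recursively in $t$, by
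\begin{equation}\label{eq:strategy}
 \mathbf D_t=\Psi_t(Z_t,\bm\Theta_t),\qquad U^i_t=D^i_t(X^i_t).
\end{equation}

\begin{lemma}\label{lem:forward}
Under~\eqref{eq:strategy}, the local states at time $t$ are independent given $C_t$, the beliefs satisfy $\bm\Theta_{t+1}=F_t(\bm\Theta_t,Z_t,\mathbf U_t,\mathbf D_t)$, and for every function $V$,
\begin{equation}\label{eq:forward}
 \EXP\big[c_t(Z_t,\mathbf X_t,\mathbf U_t)+V(Z_{t+1},\bm\Theta_{t+1})\bigm|C_t\big]
 =Q_t[V](Z_t,\bm\Theta_t,\mathbf D_t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Independence holds at $t=1$ by assumption. If it holds at $t$, then given $C_t$ we are in the situation~\eqref{eq:stage}. Since $C_{t+1}=(C_t,Z_{t+1},\mathbf U_t)$, Lemma~\ref{lem:stage} gives independence at $t+1$ and the update formula. Then~\eqref{eq:forward} is the definition~\eqref{eq:Q}.
\end{IEEEproof}

By~\eqref{eq:forward}, $Q_t[V_{t+1}]$ is the conditional expectation that is minimized in~\cite[Theorem~2]{M}. Thus~\eqref{eq:DP} is the dynamic program stated there.\footnote{We read $V_{t+1}(\Pi_{t+1})$ in that theorem as $V_{t+1}(Z_{t+1},\bm\Theta_{t+1})$. The belief update depends on $Z_t$, an argument omitted from the statement of~\cite[Lemma~7]{M}.}

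\begin{theorem}[Structure of optimal controllers]\label{thm:structure}
Problem~\ref{prob:finite} with full observation has an optimal strategy of the form $U^i_t=\tilde g^i_t(X^i_t,Z_t,\bm\Theta_t)$.
\end{theorem}

\begin{theorem}[Dynamic programming decomposition]\label{thm:DP}
If $\Psi_t(z,\bm\theta)$ is any minimizer in~\eqref{eq:DP}, then the strategy~\eqref{eq:strategy} is optimal for Problem~\ref{prob:finite} with full observation. Its cost is $\EXP[V_1(Z_1,\bm\Theta_1)]$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:structure} and~\ref{thm:DP}]
Given $Z_1$, the initial condition is a start of type $(Z_1,\bm\Theta_1)$ with constant side information. Proposition~\ref{prop:lower} gives $J(\mathbf g)\ge\EXP[V_1(Z_1,\bm\Theta_1)]$ for every $\mathbf g$. Under~\eqref{eq:strategy} with minimizing $\Psi_t$, equation~\eqref{eq:forward} gives
\[
 \EXP[c_t(Z_t,\mathbf X_t,\mathbf U_t)]
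 =\EXP[V_t(Z_t,\bm\Theta_t)]-\EXP[V_{t+1}(Z_{t+1},\bm\Theta_{t+1})].
\]
Summing over $t$ shows that this strategy attains the bound. It has the form required in Theorem~\ref{thm:structure}.
\end{IEEEproof}

\section{Main result for the partial observation model}\label{sec:partial}

The same proof applies once the type of a start records the law of each station's posterior.

\subsection*{Step 1: One stage of the system}

\begin{definition}
In the partial observation model, a start is as in Definition~\ref{def:start}, but a strategy from it has the form
\[ U^i_s=g^i_s(H^i,Y^i_{t+1:s},Z_{t:s},\mathbf U_{t:s-1}). \]
Let $\Xi^i=\PR(X^i_t=\cdot\mid H^i)$. The type of the start is $(z,\bm\theta)$, where $\theta^i$ is now the law of $\Xi^i$, a finitely supported distribution on $\Delta(\mathcal X^i)$. A prescription is a tuple of maps $d^i\colon\Delta(\mathcal X^i)\to\mathcal U^i$.
\end{definition}

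Let $\kappa^i(\cdot\mid\xi)$ be the law of $H^i$ given $\Xi^i=\xi$. Whenever $\kappa^i(h\mid\xi)>0$, the law of $X^i_t$ given $H^i=h$ is $\xi$. Therefore
\begin{equation}\label{eq:joint}
 \PR(\Xi^i=\xi,\,X^i_t=x,\,H^i=h)=\theta^i(\xi)\,\xi(x)\,\kappa^i(h\mid\xi).
\end{equation}

Define the law $\sigma^i_t$ of the next observation and the local filter $\phi^i_t$, which takes values in $\Delta(\mathcal X^i)$, by Bayes' factorization
\begin{equation}\label{eq:bayes}
 \sigma^i_t(y\mid\xi,z,\mathbf u)\;\phi^i_t(\xi,y,z,\mathbf u)(x')
 =\PR\big(\ell^i_{t+1}(x',\tilde W^i_{t+1})=y\big)\sum_x\xi(x)P^i_t(x'\mid x,z,\mathbf u).
\end{equation}
Let $\mathring F^i_t(\bm\theta,z,\mathbf u,\mathbf d)$ be the law of $\phi^i_t(\Xi,Y,z,\mathbf u)$ when $\Xi$ is drawn from $\theta^i$ conditioned on $d^i(\Xi)=u^i$, and then $Y$ is drawn from $\sigma^i_t(\cdot\mid\Xi,z,\mathbf u)$. This law again has finite support.

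\begin{lemma}\label{lem:pstage}
From a start of type $(z,\bm\theta)$ at time $t$, let $U^i_t=d^i(\Xi^i)$. Given $\{Z_{t+1}=z',\mathbf U_t=\mathbf u\}$, the states $X^i_{t+1}$ with side information $(H^i,Y^i_{t+1})$ form a start at time $t+1$. Its posteriors are $\phi^i_t(\Xi^i,Y^i_{t+1},z,\mathbf u)$, and its type is $(z',\mathring F_t(\bm\theta,z,\mathbf u,\mathbf d))$.
\end{lemma}

\begin{IEEEproof}
As in Lemma~\ref{lem:stage}, the event places one condition on each of the independent blocks $W^0_t$ and $(H^i,X^i_t,W^i_t,\tilde W^i_{t+1})$, $i=1,\dots,n$. On the event, $(X^i_{t+1},H^i,Y^i_{t+1})$ is a function of block~$i$, so these triples are conditionally independent. The condition $d^i(\Xi^i)=u^i$ on block~$i$ involves only $H^i$, so it does not change the law of the rest of the block given $H^i$. Hence, given the event and $H^i$, the pair $(Y^i_{t+1},X^i_{t+1})$ has law~\eqref{eq:bayes} with $\xi=\Xi^i$. This identifies the posterior and its law.
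\end{IEEEproof}

Define $Q_t$ by~\eqref{eq:Q} with $\mathring F_t$ in place of $F_t$, taking the expectation in the setting of Lemma~\ref{lem:pstage}. By~\eqref{eq:joint}, it depends on the start only through its type. Define $V_t$ by~\eqref{eq:DP}. Only the values of $d^i$ on the finite support of $\theta^i$ matter, so the minima are attained.

\subsection*{Steps 2 and 3: The lower bound and its attainment}

\begin{proposition}\label{prop:plower}
In the partial observation model, every strategy from a start of type $(z,\bm\theta)$ at time $t$ costs at least $V_t(z,\bm\theta)$.
\end{proposition}

\begin{IEEEproof}
We again use backward induction from $T+1$. With $L$ as before, \eqref{eq:joint} shows that the cost is
\[
 \sum_{\bm\xi,\mathbf x,\mathbf h}L(\mathbf x,\mathbf h)
 \prod_{i=1}^n\theta^i(\xi^i)\,\xi^i(x^i)\,\kappa^i(h^i\mid\xi^i).
\]
Replace the vectors $\kappa^i(\cdot\mid\xi)$, one at a time, by point masses at points $r^i(\xi)$ without increasing this sum. The new sum is the cost of the strategy that uses $r^i(\Xi^i)$ in place of $H^i$. This is a strategy from the start with side information $\Xi^i$. That start has the same posteriors and type, because $\PR(X^i_t=\cdot\mid\Xi^i)=\Xi^i$ by~\eqref{eq:joint}. The first actions are now $d^i(\Xi^i)$ for some $\mathbf d$. Condition on $(Z_{t+1},\mathbf U_t)$ and apply Lemma~\ref{lem:pstage} and the induction hypothesis. The cost is at least $Q_t[V_{t+1}](z,\bm\theta,\mathbf d)\ge V_t(z,\bm\theta)$.
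\end{IEEEproof}

As in~\cite{M}, let $\Xi^i_t=\PR(X^i_t=\cdot\mid Y^i_{1:t},C_t)$, and let $\mathring\Theta^i_t$ be the law of $\Xi^i_t$ given $C_t$. Since $Y^i_{1:t}$ takes finitely many values, $\mathring\Theta^i_t$ has finite support. Our types therefore include every belief that can occur.

\begin{theorem}[Partial observation]\label{thm:partial}
Let $\Psi_t(z,\bm\theta)$ be any minimizer in the dynamic program of this section. Then
\begin{equation}\label{eq:pstrategy}
 \mathbf D_t=\Psi_t(Z_t,\mathring{\bm\Theta}_t),\qquad U^i_t=D^i_t(\Xi^i_t)
\end{equation}
is optimal for Problem~\ref{prob:finite} with partial observation, and its cost is $\EXP[V_1(Z_1,\mathring{\bm\Theta}_1)]$. In particular, there is an optimal strategy of the form $U^i_t=\tilde g^i_t(\Xi^i_t,Z_t,\mathring{\bm\Theta}_t)$.
\end{theorem}

\begin{IEEEproof}
Given $Z_1$, the pairs $(X^i_1,Y^i_1)$ form a start of type $(Z_1,\mathring{\bm\Theta}_1)$. By Proposition~\ref{prop:plower}, no strategy costs less than the stated value.

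Now use~\eqref{eq:pstrategy}, at first with arbitrary maps $\Psi_t$. By Lemma~\ref{lem:pstage} and induction on $t$, given $C_t$ the pairs $(X^i_t,Y^i_{1:t})$ form a start of type $(Z_t,\mathring{\bm\Theta}_t)$, and
\[
 \Xi^i_{t+1}=\phi^i_t(\Xi^i_t,Y^i_{t+1},Z_t,\mathbf U_t),\qquad
 \mathring{\bm\Theta}_{t+1}=\mathring F_t(\mathring{\bm\Theta}_t,Z_t,\mathbf U_t,\mathbf D_t).
\]
Hence~\eqref{eq:forward} holds with $\mathring{\bm\Theta}$ in place of $\bm\Theta$. For minimizing $\Psi_t$, the expected costs telescope to the stated value, as in Theorem~\ref{thm:DP}.
\end{IEEEproof}

\section{Extension to infinite horizon}\label{sec:infinite}

Suppose that the dynamics, observation maps, noise laws and cost $c$ do not depend on time, and write $Q$ for $Q_t$.

\begin{problem}\label{prob:discounted}
For $\beta\in(0,1)$, minimize
$J_\beta(\mathbf g)=\EXP\big[\sum_{t\ge1}\beta^{t-1}c(Z_t,\mathbf X_t,\mathbf U_t)\big]$
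over all strategies.
\end{problem}

\begin{theorem}\label{thm:infinite}
In either time-homogeneous observation model, the equation
\begin{equation}\label{eq:fixed}
 V(z,\bm\theta)=\min_{\mathbf d}Q[\beta V](z,\bm\theta,\mathbf d)
\end{equation}
has a unique bounded solution on the set of types. Let $\Psi(z,\bm\theta)$ be any minimizer. Then the time-homogeneous strategy~\eqref{eq:strategy}, respectively~\eqref{eq:pstrategy}, with $\Psi_t=\Psi$ is optimal for Problem~\ref{prob:discounted}.
\end{theorem}

\begin{IEEEproof}
Write $\bm\Theta_t$ for the public belief in either model. The right side of~\eqref{eq:fixed} defines an operator $\Gamma$ on bounded functions, which is a $\beta$-contraction in the supremum norm. It has a unique fixed point $V$, and $\Gamma^T0\to V$ uniformly.

For horizon $T$ and costs $c_t=\beta^{t-1}c$, the recursion~\eqref{eq:DP} gives $V_1=\Gamma^T0$. Apply Proposition~\ref{prop:lower} or~\ref{prop:plower} to the first $T$ stages of any strategy and let $T\to\infty$. Since $c$ is bounded, $J_\beta(\mathbf g)\ge\EXP[V(Z_1,\bm\Theta_1)]$. Under $\Psi$, equation~\eqref{eq:forward} gives
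\[ \EXP[c(Z_t,\mathbf X_t,\mathbf U_t)]=\EXP[V(Z_t,\bm\Theta_t)]-\beta\,\EXP[V(Z_{t+1},\bm\Theta_{t+1})]. \]
Multiplying by $\beta^{t-1}$ and summing shows that the bound is attained.
\end{IEEEproof}

\section{An example: Multiaccess broadcast}\label{sec:MAB}

The symmetric two-user channel was studied in~\cite{HG,OW} and solved analytically in~\cite[Theorem~4]{M}. The verification becomes short when one counts waiting packets instead of delivered ones.

\subsection{The model}

User $i\in\{1,2\}$ holds $X^i_t\in\{0,1\}$ packets and transmits $U^i_t\le X^i_t$. The arrivals $W^i_t$ and the initial states are independent Bernoulli$(p)$ variables, with $0<p<1$. With $j$ denoting the other user,
\[ X^i_{t+1}=\min\{X^i_t-U^i_t(1-U^j_t)+W^i_t,\,1\}. \]
The aim is to maximize the throughput, the upper limit of $T^{-1}\sum_{t\le T}\EXP[U^1_t\oplus U^2_t]$, where $\oplus$ is addition modulo two.

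Let $N_t=X^1_t+X^2_t-(U^1_t\oplus U^2_t)$ be the number of packets left after transmission. Then $\EXP[X^1_{t+1}+X^2_{t+1}]=2p+(1-p)\EXP[N_t]$, so
\begin{equation}\label{eq:throughput}
 \sum_{t=1}^T\EXP[U^1_t\oplus U^2_t]=2pT-p\sum_{t=1}^T\EXP[N_t]+O(1).
\end{equation}
We therefore take $N_t$ as the cost.

\subsection{The dynamic program and its solution}

The substitution for $H^i$ in Proposition~\ref{prop:lower} preserves the constraint $U^i_s\le X^i_s$. So Section~\ref{sec:full} applies with the feasible prescriptions $d^i(x)=s^ix$, $s^i\in\{0,1\}$. Put $q^i=\theta^i(1)\in[p,1]$ and $Aa=p+(1-p)a$. For a function $w$ of $\mathbf q$, \eqref{eq:F} and~\eqref{eq:Q} give
\begin{equation}\label{eq:MABQ}
 Q[w](\mathbf q,\mathbf s)=
 \begin{cases}
  q^1q^2\,(2+w(1,1))+(1-q^1q^2)\,w(p,p), & \mathbf s=(1,1),\\
  q^1+w(Aq^1,p), & \mathbf s=(0,1),\\
  q^2+w(p,Aq^2), & \mathbf s=(1,0),\\
  q^1+q^2+w(Aq^1,Aq^2), & \mathbf s=(0,0).
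 \end{cases}
\end{equation}
Define constants $K$, $B$ and $M$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Range of $p$ & $K$ & $B$ & $M$\\
\midrule
$3p\le1+p^3$ & $(3+p)/(1+p^2+p^3)$ & $p^2K$ & $p+(1-p)B$\\
$1+p^3<3p\le1+p^2$ & $1/p$ & $p$ & $1/p+2p-3$\\
$3p>1+p^2$ & $3-p$ & $p$ & $p$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}
In the symmetric model above, the optimal throughput is $p(2-B)$. It is attained by the following rule. If $\mathbf q\ne(1,1)$ and $pK\max(q^1,q^2)\le M$, use $\mathbf s=(1,1)$. Otherwise, allow only the user with the larger $q^i$ to transmit, breaking ties in a fixed way.
\end{theorem}

\begin{IEEEproof}
Let $m(a)=\min\{pKa,M\}-B$ for $a\in[p,1]$. The three ranges of $p$ give, respectively, $B\le p$; $p\le M<Ap$; and $p^2K>M$. Using these and $Ap=p(2-p)$, substitution in each row gives
\[ m(p)=0,\qquad p+m(Ap)=M,\qquad K=3+M-2B. \]
In each row $B\le p\le M\le2p$. Hence $K\ge2$ and $m(1)=M-B$.

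Set $w(\mathbf q)=m(\max(q^1,q^2))$ for $\mathbf q\neq(1,1)$, and $w(1,1)=K-2=m(1)+1-B$. Then $w$ is bounded and nondecreasing in each coordinate. We claim that
\begin{equation}\label{eq:ACOI}
 Q[w](\mathbf q,\mathbf s)\ge B+w(\mathbf q)\qquad\text{for all $\mathbf q\in[p,1]^2$ and all $\mathbf s$.}
\end{equation}
At $\mathbf q=(1,1)$, the middle two lines of~\eqref{eq:MABQ} equal $1+m(1)=B+w(1,1)$, and the other two equal $2+w(1,1)$. At any other point we may assume $q^1\le q^2$, so that $B+w(\mathbf q)=\min\{pKq^2,M\}$. The first line is $q^1q^2K\ge pKq^2$. The middle two are at least $p+m(Ap)=M$. The last is at least $2p+w(\mathbf q)$. This proves~\eqref{eq:ACOI}.

When $q^1=p$, the first two lines equal $pKq^2$ and $M$. So the stated rule gives equality in~\eqref{eq:ACOI} on the set $\{\min(q^1,q^2)=p\}\cup\{(1,1)\}$, and from $(p,p)$ it never leaves this set.

By~\eqref{eq:ACOI} and backward induction, $V_1\ge TB+w-\max w$. Proposition~\ref{prop:lower} then gives $\sum_{t\le T}\EXP[N_t]\ge TB-\max w$ for every strategy. Under the stated rule, \eqref{eq:forward} telescopes to $\sum_{t\le T}\EXP[N_t]=TB+O(1)$. The theorem follows from~\eqref{eq:throughput}.
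\end{IEEEproof}

The boundaries of the three ranges are the constants $\alpha_1$ and $\tau$ of~\cite{M}. For $p\le\alpha_1$, the test $pK\,A^kp\le M$ reads $1+(1-p)^2\le(3+p)(1-p)^{k+1}$, which gives the thresholds found there. In that range the throughput is $p\big(1-\frac{2p^2-1}{1+p^2+p^3}\big)$, in agreement with the appendix of~\cite{M}. (The statement of Theorem~4 there has a misplaced parenthesis.)

\section{Discussion and Conclusion}

Each assumption of the model has a visible role in the proof. Independence of the subsystems gives the product in~\eqref{eq:affine}, which lets each station replace its side information by a function of its own state. Control sharing lets all stations condition on $\mathbf U_t$. The form of the dynamics makes that conditioning act on each subsystem separately, so that independence survives to the next stage.

The intermediate results of~\cite{M} on arbitrary strategies, namely the conditional independence of whole trajectories and the structure of best responses, are not needed and have not been reproved. We have also not treated general alphabets, which~\cite{M} mentions as an extension under unspecified technical conditions.

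\end{document}
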